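# On the Oracle Complexity of Exact and Inexact Block Minimization in Problems with ℓ₀ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how much can be gained by solving the subproblems of a decomposition method to global optimality. The objective is a nonconvex function of $d$ variables with $L$-Lipschitz gradient, plus an ℓ₀ penalty on at most half of the variables. We seek a point that is $\epsilon$-stationary in the unpenalized block and globally optimal in the penalized one. Each query may reveal the whole objective on any affine subspace of codimension at least $\delta d$, where $\delta d$ does not exceed the number of unpenalized variables. Let $\Delta$ be the initial gap and $N=L\Delta/\epsilon^2$. We prove that the optimal number of queries for randomized algorithms is $\Theta(\delta N)$, provided that $d$ is polynomially large in $N$ and $\delta N$ exceeds a constant multiple of $\log(2/\delta)$. In this regime, global optimization over 99% of the variables is worth only a constant number of gradient steps. For two fixed, sufficiently large blocks, inexact alternate minimization without proximal terms is optimal up to a constant factor. The results include smooth problems without penalty.

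**Keywords** Sparse optimization · Block coordinate descent · Oracle complexity · Lower bounds

**Mathematics Subject Classification (2020)** 90C26 · 90C30 · 90C60

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^m}\;F(x,y)=f(x,y)+\eta\|y\|_0, \tag{1}$$

where $f$ is smooth and possibly nonconvex, $\eta>0$, and $\|y\|_0$ counts the nonzero entries of $y$. We allow $m=0$, and write $z=(x,y)$, $d=n+m$ and $Y(x)=\arg\min_yF(x,y)$. An *$\epsilon$-solution* is a pair such that

$$\|\nabla_xf(x,y)\|\le\epsilon,\qquad y\in Y(x). \tag{2}$$

This is the stopping test for the inner loop of the Penalty Decomposition method [1, 2]. For $m=0$ it is ordinary $\epsilon$-stationarity.

Lapucci and Sortino [1] analyzed an alternate minimization (AM) scheme that combines one Armijo step in $x$ with a global step in $y$. They showed that its cluster points satisfy the same first-order conditions as those of exact AM, with no need for proximal terms. Their result leaves open whether something is lost *quantitatively*. A global solver inspects a whole slice of the objective, and one could hope that a suitable method would turn this information into far fewer iterations. The hope is stronger still if the blocks can be enlarged and chosen adaptively.

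We answer this question in a model where an algorithm may learn everything about $f$ along any affine subspace of codimension at least $k$. Let $L$ be the Lipschitz constant of $\nabla f$, let $\Delta$ bound the initial gap, and set

$$N=L\Delta/\epsilon^2,\qquad \delta=k/d .$$

Our contribution is twofold.

- Every randomized algorithm needs $\Omega(\delta N)$ queries to satisfy (2), provided that $\delta N$ exceeds an absolute constant and $d$ is polynomially large in $N$. Issuing polynomially many queries in parallel does not reduce the order of the number of rounds (Proposition 1).
- For $k\le n$ and in every dimension, $O\big((k/n)N+\log(2n/k)\big)$ global solves on random coordinate blocks suffice (Proposition 2).

The bounds match when $m\le n$ and the logarithm is not the dominant term. The best possible speed-up over the $O(N)$ iterations of inexact AM is then of the order of the reciprocal of the fraction of variables held fixed.

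Section 2 introduces the algorithm and the oracle model, and discusses earlier work. The two bounds are proved in Sect. 3. Their consequences for decomposition methods are drawn in Sect. 4, and Sect. 5 concludes.

## 2 Inexact Alternate Minimization and Subspace Oracles

Fix $L,\Delta,\epsilon>0$. An *instance* is a function $f$ together with a starting point $z^0$, subject to the following assumption.

**Assumption 1** The function $f$ is coercive and differentiable, $\nabla f$ is $L$-Lipschitz, and $F(z^0)-\min F\le\Delta$.

Algorithm 1 is the scheme of [1], where the first trial step is $a=1$.

> **Algorithm 1** `Inexact Alternate Minimization`
>
> **Input:** $z^0=(x^0,y^0)$, $a>0$, $\beta,\gamma\in(0,1)$. For $i=0,1,\dots$:
> 1. Set $g=\nabla_xf(x^i,y^i)$. Let $\alpha$ be the largest of $a,a\beta,a\beta^2,\dots$ such that $f(x^i-\alpha g,y^i)\le f(x^i,y^i)-\gamma\alpha\|g\|^2$.
> 2. Set $x^{i+1}=x^i-\alpha g$ and choose $y^{i+1}\in Y(x^{i+1})$.

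A *query* is an affine subspace $V\subseteq\mathbb R^d$ of codimension at least $k$. The oracle returns the germ of $f$ along $V$: two functions give the same answer exactly when they coincide on an open neighborhood of $V$. The answer determines $f|_V$ and all existing derivatives of $f$ at all points of $V$. One query therefore suffices to minimize $F$ globally on $V$, with or without additional proximal, penalty or trust-region terms.

An algorithm knows $z^0$ and all the parameters, may be randomized, and has unlimited computing power. It works in *rounds* of at most $q$ queries each, and finally outputs an arbitrary point. We denote by $\mathcal C(k,q)$ the least number of rounds with which some algorithm outputs an $\epsilon$-solution with probability at least $1/2$ on every instance.

**Remark 1** The closest earlier result is the $\Omega(N)$ lower bound of Carmon, Duchi, Hinder and Sidford [3]. It allows derivatives of all orders at a *point*, which is the case $m=0$, $k=d$ of our model; parallel point queries are studied in [4]. For convex problems, lower bounds are known for proximal oracles [5] and for oblivious methods with coordinate oracles [6], and exact searches in the span of past gradients are analyzed in [7]. Upper bounds that do not depend on the smoothness of an exactly minimized block appear in [8, 9]. We are not aware of a published lower bound for arbitrary subspaces whose dimension is proportional to $d$.

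The usual hard functions are built from a short chain of hidden linear forms, and a single generic subspace of large dimension exposes the whole chain. We retain the classical ideas of releasing information one link at a time [3, 5, 10] and of hiding a random descending path [11]. The new ingredient is a tree of decoy paths, fully known to the algorithm, with the property that no subspace comes close to many of its branches.

## 3 Complexity Analysis

We first record the cost of Algorithm 1, which follows from a standard argument.

**Lemma 1** *Let $a\ge1/L$ and $c_{\beta,\gamma}=\gamma\min\{1,2\beta(1-\gamma)\}$. One of the iterates $z^1,\dots,z^M$ of Algorithm 1, with $M=\lceil N/c_{\beta,\gamma}\rceil$, is an $\epsilon$-solution. Moreover, $\mathcal C(k,1)\le\lceil2N\rceil+1$ for $k\le n$.*

*Proof* Every trial step $\alpha\le2(1-\gamma)/L$ is accepted. Each iteration thus decreases $F$ by at least $c_{\beta,\gamma}\|g\|^2/L$. We have $y^i\in Y(x^i)$ for $i\ge1$, so if $z^1,\dots,z^M$ all violated (2), the total decrease would exceed $\Delta$.

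For $a=1/L$ and $\beta=\gamma=1/2$, the first trial is always accepted. The method then needs only the queries $\{x^i\}\times\mathbb R^m$, which have codimension $n$. ∎

### 3.1 The Lower Bound

Fix integers $T\ge3$ and $q\ge1$, and put

$$B=4qTd^3,\qquad \xi=\frac1{100T^2},\qquad \delta_0=\frac{k-1}{d}.$$

Consider the complete $B$-ary rooted tree of depth $T$, which has at most $2B^T$ nodes. Let $\mathcal T_v$ consist of a node $v$ and its descendants. We attach a unit vector $u_v\in\mathbb R^d$ to each node other than the root.

Given an orthogonal projection $Q$ of rank $k-1$, we call $v$ *$Q$-good* if

$$\big|\delta_0^{-1}\langle u_w,Qu_{w'}\rangle-\mathbf 1_{w=w'}\big|\le\xi\qquad\text{for all }w,w'\in\mathcal T_v. \tag{3}$$

**Lemma 2** *There is an absolute constant $C_1\ge1$ such that, if $k\ge C_1T^5\log(2qd)$, the vectors can be chosen with the following properties.*

1. *$|\langle u_w,u_{w'}\rangle|\le\xi$ for all $w\ne w'$.*
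2. *For every orthogonal projection $Q$ of rank $k-1$, every node has fewer than $d^3$ children that are not $Q$-good.*

*Proof* Draw the vectors independently and uniformly from the unit sphere. We use two standard bounds [12, Chaps. 3 and 5]. For a uniform unit vector $u$, a fixed unit vector $b$, a fixed $Q$ and an absolute constant $c_0>0$,

$$\Pr\big(|\langle u,b\rangle|>t\big)\le2e^{-c_0dt^2}\quad(t>0),$$

$$\Pr\big(\big|\delta_0^{-1}\|Qu\|^2-1\big|>t\big)\le2e^{-c_0(k-1)t^2}\quad(0<t<1).$$

For $w\ne w'$, condition on $u_{w'}$ and treat the event $\|Qu_{w'}\|^2>2\delta_0$ separately. We find that each inequality in (3), with $\xi/2$ in place of $\xi$, fails with probability at most $4e^{-c_0(k-1)\xi^2/8}$. A given node therefore fails this stricter form of (3) with probability at most

$$P=16B^{2T}e^{-c_0(k-1)\xi^2/8}.$$

Property 1 also fails with probability at most $P$. The hypothesis gives $T\le d$, $d\ge15$ and $B\le(2qd)^4$. Hence $P\le1/(60B^{T+1})$ if $C_1$ is large enough.

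By the volume bound, the projections of rank $k-1$ contain a $(\delta_0\xi/2)$-net for the operator norm with at most $(1+400d^3)^{d^2}\le e^{d^3}$ elements. Distinct children of a node have disjoint subtrees, so for a fixed $Q$ their failures are independent. The probability that, for some node and some element of the net, at least $d^3$ children fail the stricter condition is at most

$$2B^T\,e^{d^3}(BP)^{d^3}\le 2e/60 .$$

With positive probability, neither this event nor a failure of property 1 occurs. Since (3) is linear in $Q$, the stricter condition at an element of the net implies (3) for every projection that it approximates. ∎

Fix such vectors. For a coefficient vector $c$ indexed by the nodes, write $Uc=\sum_vc_vu_v$. Property 1 gives

$$|\langle Uc,Uc'\rangle-\langle c,c'\rangle|\le0.01\qquad\text{whenever }\|c\|_1,\|c'\|_1\le T. \tag{4}$$

In particular, a combination of $j\le T$ distinct vectors $u_v$ with coefficients in $[-1,1]$ has norm at most $\sqrt{2j}$.

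We now define the hard function. Let $p_v$ be the sum of the vectors along the path from the root to $v$. Choose a root-to-leaf path $v_0,\dots,v_T$, and abbreviate $p_t=p_{v_t}$ and $u_t=u_{v_t}$, so that $p_0=0$ and $u_t=p_t-p_{t-1}$. For $1\le t\le T$ let

$$K_t=\operatorname{conv}\big(\{p_{t-1}\}\cup\{p_w:w\in\mathcal T_{v_t}\}\big).$$

These sets decrease with $t$. Every point of $K_t$ has the form

$$p_{t-1}+Uc,\qquad \operatorname{supp}c\subseteq\mathcal T_{v_t},\quad\|c\|_1\le T-t+1. \tag{5}$$

Let $\kappa\in(0,10^{-3}]$ be an absolute constant, to be fixed in Lemma 4, and let $\omega^2=\kappa\delta_0/16$. Define a cutoff $\theta$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[1+\kappa,\infty)$, and equals $\cos^2\!\big(\pi(s-1)/(2\kappa)\big)$ at intermediate points $s$. Its derivative is Lipschitz, and

$$\theta'=-(\pi/\kappa)\sqrt{\theta(1-\theta)}.$$

With $\pi_t$ the Euclidean projection onto $K_t$, define the following functions of $z$:

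$$e_t=z-\pi_t(z),\qquad \sigma_t=1+\|z-p_{t-1}\|^2,\qquad D_t=\frac{\|e_t\|^2}{\omega^2\sigma_t},\qquad\chi_t=\theta(D_t),$$

$$\rho_t=\sqrt{\omega^2+\|z-p_t\|^2},\qquad b_t=2+\rho_{t-1}-\rho_t\in[1,3].$$

Finally, set

$$h=\rho_0-\sum_{t=1}^T\chi_tb_t. \tag{6}$$

Informally, $\rho_t$ is a smoothed cone centered at $p_t$. Near $K_t$, the $t$-th term moves the center of the cone from $p_{t-1}$ to $p_t$ and lowers it by $2$.

Note that $\rho_0-3T\le h\le\rho_0$. The $t$-th term depends on the path only through $v_t$, and it vanishes outside the closed set $S_t=\{D_t\le1+\kappa\}$.

The first property of this construction is that a subspace usually sees only one new level.

**Lemma 3** *The sets $S_t$ are compact. Let $V$ be a query and $0\le s\le T-2$. Let $Q$ be an orthogonal projection of rank $k-1$ that annihilates $V-p_s$. If $v_{s+1}$ is $Q$-good, then $V\cap S_t=\emptyset$ for every $t\ge s+2$.*

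Such a $Q$ exists, because the span of $V-p_s$ has dimension at most $d-k+1$.

*Proof* Let $z\in S_t$, $p=\pi_t(z)$ and $\Pi=\sqrt{1+\|p-p_{t-1}\|^2}$. We have $\|z-p\|\le2\omega\sqrt{\sigma_t}\le2\omega(\Pi+\|z-p\|)$, and hence

$$\|z-p\|\le4\omega\Pi .$$

This proves compactness.

Now let $t\ge s+2$ and write $p$ as in (5). Then $p-p_s=Uc'$, where $c'$ is obtained from $c$ by adding unit entries at $v_{s+1},\dots,v_{t-1}$. The vector $c'$ is supported on $\mathcal T_{v_{s+1}}$ and satisfies $\|c'\|_1\le T$ and $\|c'\|^2\ge1+\|c\|^2$. By (3) and (4),

$$\|Q(p-p_s)\|^2\ge\delta_0\big(\|c'\|^2-0.01\big)\ge\delta_0(\Pi^2-0.02)>16\omega^2\Pi^2\ge\|z-p\|^2.$$

Thus $Q(z-p_s)\ne0$, and $z\notin V$. ∎

Next we show that the decoys create no spurious stationary points, and that the overlapping cutoffs do not spoil smoothness.

**Lemma 4** *If $\kappa$ is a sufficiently small absolute constant, then:*

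1. *$\nabla h$ is Lipschitz with constant $C_2/\delta_0$, where $C_2\ge1$ is absolute;*
2. *$\|\nabla h(z)\|\ge1/4$ for every $z\notin S_T$.*

*Proof* Fix $z$. Let $\tau$ be the largest $t$ with $z\in S_t$, and let $\tau=0$ if there is none. If $\tau<T$, then $p_\tau\in K_{\tau+1}$ and $D_{\tau+1}>1$. Hence $\|z-p_\tau\|>\omega$, which gives

$$\|\nabla\rho_\tau\|\ge1/\sqrt2\qquad(\tau<T). \tag{7}$$

We also have $\|\nabla\rho_t\|\le1$ and $\|\nabla^2\rho_t\|\le1/\omega$ everywhere. If $\tau=0$, then $h=\rho_0$ near $z$, and both the local Lipschitz bound and the gradient bound follow. From now on let $\tau\ge1$, and put

$$R=\sqrt{\sigma_\tau},\qquad e=e_\tau,\qquad\text{so that}\quad\|e\|^2\le(1+\kappa)\omega^2R^2.$$

*Step 1: the cutoffs that vary near $z$.* Let $1\le t<\tau$ and $w=p_{\tau-1}-p_{t-1}$. By (4) and (5),

$$\|w\|^2\ge\tau-t-0.01,\qquad|\langle\pi_\tau(z)-p_{\tau-1},w\rangle|\le0.01 .$$

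Using $2|\langle e,w\rangle|\le\|w\|^2/4+4\|e\|^2$, we get

$$\sigma_t=R^2+\|w\|^2+2\langle z-p_{\tau-1},w\rangle\ge R^2+\tfrac34\|w\|^2-0.02-4\|e\|^2 .$$

Since $\omega^2\le\kappa/16$, it follows that

$$\sigma_t\ge(1-\kappa)R^2+(\tau-t)/2\qquad(1\le t\le\tau). \tag{8}$$

For these $t$ we have $K_\tau\subseteq K_t$, so $\|e_t\|\le\|e\|$. Thus $D_t\le2$, and $D_t<1$ whenever $\tau-t>4\kappa R^2$. Let

$$I=\{t:1\le t\le\tau,\ \tau-t\le4\kappa R^2\},\qquad\iota=\min I.$$

Near $z$ we have $\chi_t\equiv1$ for $t<\iota$ and $\chi_t\equiv0$ for $t>\tau$. There,

$$h=\rho_{\iota-1}-2(\iota-1)-\sum_{t\in I}\chi_tb_t. \tag{9}$$

We distinguish two cases.

- In the *near case*, $4\kappa R^2<1$ and $I=\{\tau\}$.
- In the *far case*, $4\kappa R^2\ge1$ and $|I|\le8\kappa R^2$. The points $p_{\iota-1},\dots,p_\tau$ then lie within $4\sqrt\kappa R$ of $p_{\tau-1}$.

In the far case, setting $\hat z=(z-p_{\tau-1})/R$, we obtain for $\iota-1\le t\le\tau$

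$$\rho_t=(1+O(\sqrt\kappa))R,\qquad\nabla\rho_t=\hat z+O(\sqrt\kappa),\qquad 1-4\kappa\le\|\hat z\|^2\le1, \tag{10}$$

with absolute implied constants.

*Step 2: smoothness.* In this step only, the implied constants may depend on $\kappa$. The map $e_t$ is $1$-Lipschitz and is the gradient of $\|e_t\|^2/2$. Therefore

$$\nabla D_t=\frac{2}{\omega^2\sigma_t}\,e_t-\frac{2D_t}{\sigma_t}(z-p_{t-1}). \tag{11}$$

For $t\in I$, combine (11) with (8) and $D_t\le2$. In a small neighborhood of $z$, the gradient $\nabla D_t$ has norm $O(1/(\omega R))$ and Lipschitz constant $O(1/(\omega R)^2)$. The same bounds hold for $\nabla\chi_t$.

In the near case, (9) immediately gives the local Lipschitz constant $O(\omega^{-2})$ for $\nabla h$.

In the far case, $z$ is at distance at least $R/2$ from the segment $[p_{t-1},p_t]$ for each $t\in I$. The mean value theorem along this segment gives $\|\nabla b_t\|=O(1/R)$ and $\|\nabla^2b_t\|=O(1/R^2)$. Each $\nabla(\chi_tb_t)$ thus has local Lipschitz constant $O(1/(\omega R)^2)$. Since $|I|\le R^2$, the total is again $O(\omega^{-2})$.

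This local bound is uniform in $z$, and it proves the first claim.

*Step 3: decomposition of the gradient.* Assume $\tau<T$. Let $J=\{t\in I:D_t>1\}$ and, for $t\in J$, let $\nu_t=e_t/\|e_t\|$. By (9) and (11),

$$\nabla h=G+\sum_{t\in J}\mu_t(\nu_t+s_t),\qquad G=\nabla\rho_{\iota-1}+\sum_{t\in I}\chi_t(\nabla\rho_t-\nabla\rho_{t-1}),$$

where

$$\mu_t=\frac{2b_tD_t|\theta'(D_t)|}{\|e_t\|}\ge0,\qquad s_t=-\frac{\|e_t\|}{\sigma_t}(z-p_{t-1}),\qquad\|s_t\|\le2\omega .$$

We shall use the projection inequality

$$\langle\nu_t,z-p\rangle\ge\|e_t\|\qquad\text{for all }p\in K_t. \tag{12}$$

*Step 4: the near case.* Here $G=(1-\chi_\tau)\nabla\rho_{\tau-1}+\chi_\tau\nabla\rho_\tau$. If $D_\tau\le1$, then $\nabla h=\nabla\rho_\tau$ and (7) applies.

Suppose that $D_\tau>1$. Both $p_{\tau-1}$ and $p_\tau$ belong to $K_\tau$. Hence $\|\nabla\rho_{\tau-1}\|\ge1/\sqrt2$ as well, and (12) gives $\langle G,\nu_\tau\rangle\ge0$.

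If $\mu_\tau\ge1$, then $\langle\nabla h,\nu_\tau\rangle\ge1-2\omega\ge1/4$.

If $\mu_\tau<1$, then $\chi_\tau\notin[0.1,0.9]$. Indeed, on that interval $|\theta'|\ge0.3\pi/\kappa$, while $\|e\|\le1/4$ in the near case, so we would have $\mu_\tau\ge1$. Consequently $\|G\|\ge0.9/\sqrt2-0.1>1/2$, and

$$\|\nabla h\|\ge\|G+\mu_\tau\nu_\tau\|-2\omega\ge\|G\|-2\omega\ge1/4 .$$

*Step 5: the far case.* We first show that $G=\hat z+O(\sqrt\kappa)$. For $t\in I$,

$$\nabla\rho_t-\nabla\rho_{t-1}=-\frac{u_t}{\rho_{t-1}}+\frac{2\langle z-p_t,u_t\rangle+1}{\rho_{t-1}(\rho_{t-1}+\rho_t)}\,\nabla\rho_t. \tag{13}$$

Multiply by $\chi_t$ and sum over $I$. By (4) and (10), the first terms add up to a vector of norm $O(\sqrt{|I|}/R)=O(\sqrt\kappa)$. For the second terms, (4) gives $|\langle p_\tau-p_t,u_t\rangle|\le0.01$. Thus, for a suitable choice of signs,

$$\sum_{t\in I}|\langle z-p_t,u_t\rangle|\le\Big\langle z-p_\tau,\sum_{t\in I}\pm u_t\Big\rangle+|I|=O\big(R\sqrt{|I|}+|I|\big).$$

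The denominators in (13) are of order $R^2$, so these terms also contribute $O(\sqrt\kappa)$. Together with (10), this proves that $G=\hat z+O(\sqrt\kappa)$.

If $J=\emptyset$, then $\|\nabla h\|=1-O(\sqrt\kappa)$. Otherwise $e\ne0$, and we test the gradient against

$$X=\hat z+\frac{e}{2\|e\|},\qquad\|X\|\le\frac32 .$$

We have $\langle G,X\rangle\ge1/2-O(\sqrt\kappa)$. For $t\in J$, apply (12) to the points $p_{\tau-1}$ and $\pi_\tau(z)$ of $K_t$, and use (8):

$$\langle\nu_t,\hat z\rangle\ge0,\qquad\langle\nu_t,e\rangle\ge\|e_t\|>\omega\sqrt{1-\kappa}\,R\ge\|e\|/2 .$$

Hence $\langle\nu_t+s_t,X\rangle\ge1/4-3\omega\ge0$. We conclude that $\|\nabla h\|\ge1/3-O(\sqrt\kappa)$. Fixing $\kappa$ small enough completes the proof. ∎

We are now ready for the main result.

**Proposition 1** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $m\ge0$, $\eta>0$, $q\ge1$, $1\le k\le d$ and $\delta=k/d$. If*

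$$\delta N\ge C\qquad\text{and}\qquad k\ge C(\delta N)^5\log(2qd), \tag{14}$$

*then $\mathcal C(k,q)\ge c\,\delta N$. The second condition holds for every $k$ when $d\ge CN^5\log(2qd)$.*

*Proof* For large $C$, (14) gives $k\ge2$, so that $\delta_0\ge\delta/2$. Put

$$\ell=C_2/\delta_0,\qquad r=8\epsilon\ell/L,\qquad T=\lfloor N/(256\ell)\rfloor .$$

Again for large $C$, we have $T\ge3$, $T-2\ge c\,\delta N$ and $T\le\delta N$. In particular, Lemma 2 applies.

*The instances.* Let $\eta'=\eta/(8\epsilon r)$. Choose $A\ge2(1+\eta'm)$ so large that the sets $S_t$, for all paths, lie in the open ball of radius $A$ about the origin. Let $z^0=(0,rA\mathbf 1)$ and

$$f(z)=8\epsilon r\,h(\zeta),\qquad\zeta=(\zeta_x,\zeta_y)=(z-z^0)/r .$$

Then $f$ is coercive, $\nabla f(z)=8\epsilon\nabla h(\zeta)$, and $\nabla f$ is $L$-Lipschitz by Lemma 4.

If $y$ has a zero entry, then $\|\zeta_y\|\ge A$ and $h=\rho_0$ near $\zeta$. In that case

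$$F(z)\ge8\epsilon rA\ge8\epsilon r(1+\eta'm)\ge F(z^0).$$

If $y$ has no zero entry, then $F(z^0)-F(z)\le8\epsilon r(1+3T)\le32\epsilon rT\le\Delta$. Assumption 1 is therefore satisfied.

*Every $\epsilon$-solution has $\zeta\in S_T$.* Suppose first that $y\in Y(x)$ has a zero entry. Comparing $y$ with $y^0$ gives

$$\rho_0(\zeta)\le h(\zeta_x,0)+\eta'm\le\|\zeta_x\|+1+\eta'm .$$

Since $\rho_0(\zeta)\ge A$, we obtain $\|\nabla_xf\|=8\epsilon\|\zeta_x\|/\rho_0(\zeta)\ge4\epsilon$, so (2) fails.

At an $\epsilon$-solution all entries of $y$ are thus nonzero, and optimality in $y$ gives $\nabla_yf=0$. Then $\|\nabla h(\zeta)\|\le1/8$, and Lemma 4 yields $\zeta\in S_T$.

*The algorithm misses $S_T$.* We work in the coordinates $\zeta$. Consider an algorithm that uses $T-2$ rounds, and fix its random seed. Treat its output as a single-point query in round $T-1$. Draw the path uniformly at random.

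Let $h_s$ be the function (6) with the sum stopped at $t=s$. Consider the auxiliary run in which round $s$ is answered using $h_s$. In this run, the queries of round $s$ depend only on $v_1,\dots,v_{s-1}$. For each such query $V$, choose by a fixed rule a projection $Q$ of rank $k-1$ that annihilates $V-p_{s-1}$.

Given $v_1,\dots,v_{s-1}$, the node $v_s$ is uniform among $B$ children. By Lemma 2, it fails to be $Q$-good with probability less than $d^3/B=1/(4qT)$. There are at most $qT$ queries, so with probability at least $3/4$ no failure occurs.

On this event, Lemma 3 shows that every query of round $s$ avoids the closed sets $S_{s+1},\dots,S_T$. Hence $h=h_s$ on a neighborhood of that query. By induction on $s$, the auxiliary run coincides with the true run, and the output lies outside $S_T$.

Averaging over the seed, we find a path for which the algorithm succeeds with probability at most $1/4$. Therefore $\mathcal C(k,q)>T-2$.

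The last assertion follows from $k=\delta d$ and $\delta^5\le\delta$. ∎

### 3.2 The Upper Bound

We now show that the factor $\delta$ in Proposition 1 reflects a real speed-up. Let

$$k\le n,\qquad\bar\delta=k/n,\qquad\lambda=2\bar\delta L,\qquad\varphi(x)=\min_yF(x,y).$$

The function $\varphi$ is continuous and coercive, but may be nonsmooth. We consider functions $\psi=\varphi+\varrho$, where $\varrho$ is a convex quadratic with $\nabla^2\varrho\preceq LI$. For every $w$ and every $y\in Y(w)$, the descent lemma for $f(\cdot,y)+\varrho$ gives

$$\psi(x')\le\psi(w)+\langle\nabla_xf(w,y)+\nabla\varrho(w),x'-w\rangle+L\|x'-w\|^2 . \tag{15}$$

A *block step for $\psi$ from $x$* draws a uniformly random set of $k$ coordinates of $x$ and holds them fixed. It then minimizes $F+\varrho$ globally over all other variables, including $y$. This costs one query. The result $(x^+,y^+)$ satisfies $y^+\in Y(x^+)$ and $\psi(x^+)\le\psi(x)$.

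The next lemma compares a block step with a global proximal step of weight $\lambda$. Its proof uses a sampling argument familiar from randomized coordinate descent [13].

**Lemma 5** *If $\bar\delta\le1/2$, then $\mathbb E\,\psi(x^+)\le\psi(w)+\lambda\|w-x\|^2$ for every $w\in\mathbb R^n$.*

*Proof* Let $\hat w_j=x_j$ on the fixed coordinates, and $\hat w_j=x_j+(w_j-x_j)/(1-\bar\delta)$ on the others. This point is feasible for the block step. Moreover,

$$\mathbb E\hat w=w,\qquad\mathbb E\|\hat w-w\|^2=\frac{\bar\delta}{1-\bar\delta}\|w-x\|^2 .$$

It remains to take expectations in (15) with $x'=\hat w$. ∎

Algorithm 2 uses plain block steps to reach a point with a small Moreau-envelope gap, in the spirit of [14]. It then converts this gap into a small gradient by the recursive regularization of Allen-Zhu [15]. Proximal terms appear only in this short second phase.

> **Algorithm 2** `Random Block Minimization`
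>
> **Input:** $x^0$, $M=\lceil1000\,\bar\delta N\rceil$, $s=\lceil\log_4(1/\bar\delta)\rceil$.
> 1. Draw $j$ uniformly from $\{0,\dots,M-1\}$. Perform $j$ consecutive block steps for $\varphi$ starting from $x^0$, and call the resulting point $x_0$.
> 2. Set $\psi_0=\varphi+\lambda\|\cdot-x_0\|^2$. For $i=0,\dots,s-1$, set $\psi_{i+1}=\psi_i+4\lambda\|\cdot-x_i\|^2$, and obtain $(x_{i+1},y_{i+1})$ by a block step for $\psi_{i+1}$ from $x_i$.
> 3. Return $(x_s,y_s)$.

**Proposition 2** *For all $n\ge1$, $m\ge0$ and $1\le k\le n$,*

$$\mathcal C(k,1)=O\big(\bar\delta N+\log(2/\bar\delta)\big),$$

*with an absolute implied constant.*

*Proof* If $\bar\delta>1/100$, the claim follows from Lemma 1. Assume $\bar\delta\le1/100$ and run Algorithm 2, which makes fewer than $M+s$ queries. The Hessians of all the added quadratics are bounded by $2\lambda(1+4s)\le L$, so (15) and Lemma 5 apply to every $\psi_i$.

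Define

$$\Gamma(x)=\varphi(x)-\min_w\{\varphi(w)+\lambda\|w-x\|^2\}\ge0 .$$

By Lemma 5, a block step for $\varphi$ from $x$ decreases $\varphi$ by at least $\Gamma(x)$ in expectation. Summing over $M$ consecutive steps gives $\mathbb E\,\Gamma(x_0)\le\Delta/M$.

Let $\Gamma_i=\psi_i(x_i)-\min\psi_i$, so that $\Gamma_0=\Gamma(x_0)$. The values $\psi_i(x_i)$ are nonincreasing, because $\psi_{i+1}(x_i)=\psi_i(x_i)$. The definition of $\psi_{i+1}$ also gives

$$\psi_{i+1}(w)\le\psi_i(x_i)\quad\Longrightarrow\quad4\lambda\|w-x_i\|^2\le\Gamma_i. \tag{16}$$

Take $w$ to be a minimizer of $\psi_{i+1}$. By (16) and Lemma 5, the conditional expectation of $\Gamma_{i+1}$ given the past is at most $\Gamma_i/4$. Hence

$$\mathbb E\sqrt{\Gamma_i}\le2^{-i}\sqrt{\Delta/M}.$$

Implication (16) also applies to $w=x_s$ for each $i<s$, since $\psi_{i+1}(x_s)\le\psi_s(x_s)\le\psi_i(x_i)$. With $\varrho=\psi_s-\varphi$, we obtain

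$$\|\nabla\varrho(x_s)\|\le2\lambda\|x_s-x_0\|+8\lambda\sum_{i<s}\|x_s-x_i\|\le\sqrt\lambda\Big(\sqrt{\Gamma_0}+4\sum_{i<s}\sqrt{\Gamma_i}\Big).$$

Minimizing the right-hand side of (15) over $x'$, with $w=x_s$, gives

$$\|\nabla_xf(x_s,y_s)+\nabla\varrho(x_s)\|\le2\sqrt{L\Gamma_s}.$$

Since $4^{-s}L\le\lambda$, these bounds imply

$$\mathbb E\|\nabla_xf(x_s,y_s)\|\le11\sqrt{\lambda\Delta/M}\le\epsilon/2 .$$

We have $y_s\in Y(x_s)$ by construction, and Markov's inequality concludes the proof. ∎

## 4 Applications

We now specialize the two bounds to the main families of decomposition methods.

### 4.1 Large and Adaptive Blocks

**Corollary 1** *There are absolute constants $c,C>0$ such that, whenever*

$$m\le n,\qquad 1\le k\le n,\qquad\delta N\ge C\log(2/\delta),\qquad d\ge CN^5\log(2qd),$$

*we have*

$$c\,\frac kd\,\frac{L\Delta}{\epsilon^2}\;\le\;\mathcal C(k,q)\;\le\;C\,\frac kd\,\frac{L\Delta}{\epsilon^2}.$$

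*Proof* Combine Propositions 1 and 2, noting that $\delta\le\bar\delta\le2\delta$ and $\mathcal C(k,q)\le\mathcal C(k,1)$. ∎

The lower bound covers cyclic, random and gradient-based working sets, and subspaces that are not aligned with the coordinates. It also covers global solves on supports with at least $k$ zeros, and parallel schemes that try $q$ blocks per round. In the range of Corollary 1, none of these improves on the order attained by uniformly random coordinate blocks.

For $m=0$, the corollary determines the complexity of finding a stationary point of a smooth function by global subspace minimization.

### 4.2 Exact Versus Inexact Alternate Minimization

Suppose now that the blocks are fixed, so that every query lies in a slice $\{x\}\times\mathbb R^m$ or $\mathbb R^n\times\{y\}$. In this case even very unequal block sizes give no advantage.

**Corollary 2** *Let $d'=\min\{n,m\}\ge1$. There are absolute constants $c,C>0$ such that, if $N\ge C$ and $d'\ge CN^5\log(4qd')$, every randomized algorithm of this kind needs at least $cN$ rounds to find an $\epsilon$-solution with probability $1/2$ on every instance.*

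*Proof* Apply Proposition 1 with two blocks of size $d'$ and $k=d'$, so that $\delta=1/2$. Collect the remaining variables in a vector $w$, initialized at zero, and add $L\|w\|^2/2$ to $f$. Assumption 1 is preserved. A slice query to the enlarged problem can be answered with one slice query to the smaller problem. An $\epsilon$-solution of the enlarged problem restricts to one of the smaller problem. ∎

An iteration of Algorithm 1 uses at most two slice queries. By Lemma 1, for fixed $\beta,\gamma$ and $a\ge1/L$, the method is therefore optimal up to a constant factor in the range of Corollary 2. This includes the choice $a=1$ of [1] when $L\ge1$.

The comparison includes exact AM, PALM [16], extrapolated variants, and the variants of [1] that take several conjugate gradient or quasi-Newton steps in $x$. Indeed, an entire inner loop with $y$ fixed counts as one query.

## 5 Conclusions

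We have determined the worst-case value of exact subproblem solutions for nonconvex decomposition methods in high dimension. With two fixed large blocks, a global step in $x$ improves on a single Armijo step by at most a constant factor. With adaptive blocks, and in the range of Corollary 1, the best possible improvement is of order $1/\delta$. Random coordinate blocks attain it.

The results count global solves and ignore their internal cost. The lower bound rests on the nonconvexity of $f$ rather than on the ℓ₀ term. It does not automatically transfer to structured subclasses, such as the Penalty Decomposition and radial basis function subproblems of [1]. The convex case, the smallest admissible dimension, and the need for the additive logarithm in Proposition 2 are not settled here.

## References

1. Lapucci M, Sortino A (2024) On the convergence of inexact alternate minimization in problems with ℓ₀ penalties. Oper Res Forum 5:41
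2. Lu Z, Zhang Y (2013) Sparse approximation via penalty decomposition methods. SIAM J Optim 23(4):2448–2478
3. Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. Math Program 184:71–120
4. Zhou H, Han A, Takeda A, Sugiyama M (2025) The adaptive complexity of finding a stationary point. In: Conference on Learning Theory
5. Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29
6. Arjevani Y, Shamir O (2016) Dimension-free iteration complexity of finite sum optimization problems. In: Advances in Neural Information Processing Systems 29
7. Drori Y, Taylor AB (2020) Efficient first-order methods for convex minimization: a constructive approach. Math Program 184:183–220
8. Beck A (2015) On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. SIAM J Optim 25(1):185–209
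9. Diakonikolas J, Orecchia L (2018) Alternating randomized block coordinate descent. In: International Conference on Machine Learning
10. Nemirovsky AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley
11. Aldous D (1983) Minimization algorithms and random walk on the d-cube. Ann Probab 11(2):403–413
12. Vershynin R (2018) High-dimensional probability. Cambridge University Press
13. Richtárik P, Takáč M (2016) Parallel coordinate descent methods for big data optimization. Math Program 156:433–484
14. Davis D, Drusvyatskiy D (2019) Stochastic model-based minimization of weakly convex functions. SIAM J Optim 29(1):207–239
15. Allen-Zhu Z (2018) How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Advances in Neural Information Processing Systems 31
16. Bolte J, Sabach S, Teboulle M (2014) Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math Program 146:459–494
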